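\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=3.0cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\DeclareMathOperator{\logit}{logit}

\title{Identification Problem for Binary Transition Models\\ When Dropout May Depend on the Whole History}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transition model for binary responses with non-ignorable dropout is identifiable if and only if a nonlinear system has a unique solution at each wave. This was shown by Morikawa and Kano, who solved the system for two logistic models in which dropout depends only on the last two responses. We solve it for main-effects logistic models of every order, with binary covariates, when every predictor of the response may also predict dropout. The answer is governed by the number $k$ of predictors having a nonzero coefficient. If $k\ge5$, the parameters of the wave are globally identified, with no exceptional values, and their Fisher information is nonsingular. Five cannot be replaced by four. We determine all unidentified values for $k=4$ and $k=3$, give a closed-form test for $k=2$, and show that identification always fails for $k\le1$. The result also decides identifiability under equality constraints across waves, a question left open by Morikawa and Kano.
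\end{abstract}

\section{Introduction}

Participants in a longitudinal trial often leave for reasons connected with the response under study. In the contraceptive trial of \citet{machin88}, 1151 women received one of two doses of depot medroxyprogesterone acetate (DMPA), and amenorrhea was recorded in four successive periods. Only 714 women supplied all four records. A decision to leave may have depended on the dose, on any earlier record, and on the record that was lost. Dependence on the lost record makes the mechanism not missing at random (NMAR).

A conditional model for such data has two regressions at each wave, one for the response given its past and one for dropout \citep{diggle94}. \citet[Theorem 2.1]{mk14} proved that identifiability of the whole model is equivalent to uniqueness of the solution of a separate system of equations at each wave. They assumed that dropout depends only on the current and the preceding response, and that different waves share no parameters. Their theorem does not say when the solution is unique. They showed directly that it is not for the logistic AR(1) model, and that for the logistic AR(2) model it is unique exactly when the coefficient of the second lag is nonzero. They asked for a condition that is valid under equality constraints across waves. \citet{mk18} gave sufficient conditions for more general transition models, and \citet{ma03} studied graphical models for binary panels.

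The second lag is useful in the AR(2) model because it is excluded from the dropout equation. Such variables, called instruments or shadow variables, are the basis of much of the later literature \citep{wang14,zhao15,bm23}. Identification without them has been derived from parametric assumptions by \citet{miao16} for normal outcomes and by \citet{cui17} for generalized linear models. \citet{beppu22} model the respondents' distribution instead. They treat a binary outcome with continuous covariates, and for discrete covariates they compare the number of unknowns with the number of support points. Two results on other models are close to ours in form. \citet{tomo26} identify a product of two logistic regressions up to exchange, under support conditions that require a continuous covariate. \citet{duan21} give a necessary and sufficient condition, valid for discrete covariates, for logistic regression with constant misclassification rates.

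In a binary transition model the lagged responses take only two values, and there is often no reason to exclude any of them from the dropout equation. We know of no earlier exact condition for this case, and we provide one here. It covers every parameter value, not only generic ones, and it gives all other values having the same observed distribution.

Throughout, $Y_1,\ldots,Y_T$ are binary responses, and $M_t$ equals 1 if $Y_t$ is missing and 0 otherwise. We assume that $M_1=0$ and that $M_t=1$ implies $M_{t+1}=1$. The vector $X$ holds $q\ge0$ fully observed binary covariates, and each of its $2^q$ values has positive probability. A prime marks a second parameter value, never a transpose.

\section{Identification Problem}

Fix an order $p\ge1$. The predictors at wave $t\ge2$ are the last $\min(p,t-1)$ responses and the covariates. We code each of them as $\pm1$ and collect them in $s\in\{-1,1\}^{d}$, where $d=\min(p,t-1)+q$. The model is
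\begin{align}
\logit P(Y_t=1\mid x,y_1,\ldots,y_{t-1})&=\alpha_{t0}+\alpha_t\cdot s,\label{m1}\\
\logit P(M_t=1\mid M_{t-1}=0,x,y_1,\ldots,y_T)&=\beta_{t0}+\beta_t\cdot s+\gamma_t(2y_t-1).\label{m2}
\end{align}
The parameter of wave $t$ is $\xi_t=(\alpha_{t0};\alpha_t;\beta_{t0};\beta_t;\gamma_t)\in\mathbb R^{2d+3}$. Let $\xi_1$ be the table of probabilities $P(Y_1=1\mid x)\in(0,1)$, and put $\xi=(\xi_1,\ldots,\xi_T)$. Dropout at wave $t$ is missing at random (MAR) when $\gamma_t=0$. The logistic models of \citet{mk14} arise when all entries of $\beta_t$ except that of $y_{t-1}$ are fixed at zero, and their $\tau_{tt}$ is $2\gamma_t$.

A wave supplies $2^{d+1}$ free probabilities, so that there are more probabilities than parameters as soon as $d\ge2$. We shall see that this count does not settle the question.

\begin{definition}
The model with parameter space $\Xi$ is \emph{identifiable} at $\xi\in\Xi$ if no other point of $\Xi$ gives the same distribution of the observed data. Predictor $j$ is \emph{active} at wave $t$ if $(\alpha_{tj},\beta_{tj})\ne(0,0)$. The number of active predictors is denoted by $k_t$.
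\end{definition}

We omit $t$ from the coefficients when a single wave is discussed. Call a function of $s$ \emph{log-affine} if it is the exponential of an affine function, and call the coefficients of $s$ its slopes. Specifying $\xi_t$ is the same as specifying
\[
A=\exp(\alpha_0+\alpha\cdot s),\qquad B=\exp(\beta_0-\gamma+\beta\cdot s),\qquad c=e^{2\gamma}.
\]
Here $A$ is the odds of $Y_t=1$, and $B$ and $cB$ are the odds of dropout when $Y_t=0$ and $Y_t=1$. A subject still in the study stays and reports $y$ with probability $f_y$, where
\begin{equation}\label{f}
f_0=\frac1{(1+A)(1+B)},\qquad f_1=\frac1{(1+1/A)(1+cB)}.
\end{equation}
Put $\varphi_c(x)=(1+cx)/(1+x)$ and $R=f_1/f_0=A/\varphi_c(B)$.

\begin{lemma}\label{lem:basic}
Two values $\xi$ and $\xi'$ give the same observed distribution if and only if $\xi_1=\xi_1'$ and, at every wave $t\ge2$ and for every $s$,
\begin{align}
(1+A)(1+B)&=(1+A')(1+B'),\label{E0}\\
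(1+1/A)(1+cB)&=(1+1/A')(1+c'B').\label{E1}
\end{align}
These two equations are equivalent to $(A',B')=(A_{c'},B_{c'})$, where
\begin{align}
B_{c'}&=B\,\frac{1+cR}{1+c'R}=B\,\frac{1+cA+cB+cAB}{1+c'A+cB+c'AB},\label{Bc}\\
A_{c'}&=R\,\varphi_{c'}(B_{c'})=A\,\frac{1+c'A+c'B+c'AB}{1+c'A+cB+cAB}.\label{Ac}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. The first assertion is the reduction of \citet{mk14}, with a longer history in the dropout equation. The second makes explicit the familiar fact that the selection parameter and the observed distribution determine the rest of the model \citep{scharfstein99,kim11}. The problem is therefore to find the set
\[
\Gamma_t=\{c'>0: A_{c'}\text{ and }B_{c'}\text{ are both log-affine}\}.
\]
It contains $c$. Each $c'\in\Gamma_t$ defines a parameter value $\xi_t(c')$, and for $c'\ne c$ we call $\xi_t$ and $\xi_t(c')$ \emph{twins}. By \eqref{Bc} and \eqref{Ac}, twins have the same active predictors. We delete the inactive ones, so that from now on $s\in\{-1,1\}^k$ with $k=k_t$.

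The following two families of twins are verified in Section~\ref{sec:four}. In both, 11 parameters are not determined by 32 probabilities.

\begin{example}\textbf{Family I.}
Let $\delta\ne0$ and $h(w)=\log\cosh\frac{w+\delta}2-\log\cosh\frac{w-\delta}2$. For $u=(u_1,u_2)$ put
\[
\bar u=\tfrac12\bigl(h(u_1+u_2)+h(u_1-u_2),\ h(u_1+u_2)-h(u_1-u_2)\bigr).
\]
If $u,v\in\mathbb R^2$ have no zero entry, then
\[
\xi_t=\bigl(-\delta;\,(u,0,0);\,0;\,(\bar u,v);\,0\bigr),\qquad
\xi_t'=\bigl(0;\,(u,\bar v);\,0;\,(0,0,v);\,\delta\bigr)
\]
are twins. The first is MAR and the second is NMAR.
\end{example}

\begin{example}\textbf{Family II.}
Let $\epsilon=\pm1$, $1/2<a/b<2$ and $a\ne b$. Put
\begin{align*}
L(a,b)&=\frac{\cosh(a-b)\sinh(2a-b)}{\cosh b\,\sinh(a+b)},\\
\zeta(a,b)&=\bigl(\epsilon\log L(a,b);\ \epsilon(a,a,a,a);\ 0;\ (b,b,b,b);\ -\epsilon\log L(b,a)\bigr).
\end{align*}
Then $\zeta(a,b)$ and $\zeta(b,a)$ are twins. With $m=(s_1+s_2+s_3+s_4)/2$, one instance is
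\[
(A,B,c)=\bigl(\tfrac79\,3^m,\ \tfrac18\,2^m,\ 64\bigr),\qquad
(A',B',c')=\bigl(\tfrac18\,2^m,\ \tfrac79\,3^m,\ \tfrac{81}{49}\bigr).
\]
\end{example}

Each family is understood to include the values obtained by permuting the predictors and changing their signs. Every NMAR model has a MAR counterpart with the same fit \citep{molenberghs08}. What is special in Family I is that this counterpart again has the form \eqref{m1}--\eqref{m2}.

\begin{theorem}\label{thm}
The values with the same observed distribution as $\xi$ are exactly
\begin{equation}\label{class}
\bigl(\xi_1,\xi_2(c_2'),\ldots,\xi_T(c_T')\bigr),\qquad c_t'\in\Gamma_t .
\end{equation}
Thus the model with an arbitrary parameter space $\Xi$ is identifiable at $\xi$ if and only if $\Xi$ contains none of these values other than $\xi$. The sets $\Gamma_t$ are as follows.
\begin{enumerate}
\item[(a)] If $k_t\ge5$, then $\Gamma_t=\{c\}$.
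\item[(b)] If $k_t=4$, then $|\Gamma_t|\le2$, with equality if and only if $\xi_t$ belongs to Family I or II.
\item[(c)] If $k_t=3$, then $|\Gamma_t|\le2$. Equality holds if and only if either $\xi_t$ is obtained from a member of Family I or II by fixing one predictor at $1$ or $-1$, or $\beta_0=0$, $\alpha_0+\gamma\ne0$ and
\begin{equation}\label{three}
\prod_{s_1s_2s_3=1}A_{c'}(s)=e^{-4\gamma},\qquad
\prod_{s_1s_2s_3=1}B_{c'}(s)=e^{4\alpha_0}\qquad\text{for }c'=e^{-2\alpha_0}.
\end{equation}
\item[(d)] If $k_t=2$, then $|\Gamma_t|\le4$, and $\Gamma_t$ is given by Proposition~\ref{prop:two}.
\item[(e)] If $k_t\le1$, then $\Gamma_t=(0,\infty)$.
\end{enumerate}
All the bounds are attained.
\end{theorem}

The description \eqref{class} restates Lemma~\ref{lem:basic}. Part (e) holds because every positive function of one binary variable is log-affine. The next four subsections prove (a)--(d).

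\subsection{Identifiability with Two Active Predictors}

A \emph{face} of the cube is obtained by fixing all coordinates but two. A positive function $F$ is log-affine if and only if $F_{++}F_{--}=F_{+-}F_{-+}$ on every face. For a given face define $\sigma_\pm$ and $\rho_\pm$ by
\begin{align*}
Q_+(z)&=(1+zR_{++})(1+zR_{--})=1+\sigma_+z+\rho_+z^2,\\
Q_-(z)&=(1+zR_{+-})(1+zR_{-+})=1+\sigma_-z+\rho_-z^2 .
\end{align*}
Expanding the products gives
\begin{multline}\label{face}
Q_+(z)Q_-(w)-Q_-(z)Q_+(w)\\
=(z-w)\{\sigma_+-\sigma_-+(\rho_+-\rho_-)(z+w)+(\rho_+\sigma_--\rho_-\sigma_+)zw\}.
\end{multline}

\begin{lemma}\label{lem:phi}
Let $F=\exp(\theta_0+\theta\cdot s)$, $z>0$ and $z\ne1$. Then $\varphi_z(F)$ is log-affine if and only if either $F$ depends on at most one coordinate, or it depends on exactly two and $ze^{2\theta_0}=1$.
\end{lemma}

\begin{proof}
Use \eqref{face} with $F$ in place of $R$ and $w=1$. Now $\rho_+=\rho_-=\rho$, and on a face with free coordinates $j,l$ we have $\sigma_+-\sigma_-=4\sqrt\rho\,\sinh\theta_j\sinh\theta_l$. The right side of \eqref{face} becomes $(z-1)(\sigma_+-\sigma_-)(1-z\rho)$. So the condition is that $z\rho=1$ on every face with $\theta_j\theta_l\ne0$. If a third slope is nonzero, two such faces have different values of $\rho$. Otherwise $\rho=e^{2\theta_0}$.
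\end{proof}

\begin{proposition}\label{prop:two}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] Suppose that $R$ depends on at least two coordinates. Then it depends on both free coordinates of some face, and $\Gamma_t\subset\{c,c^\sharp\}$, where
\[
c^\sharp=-\frac{\sigma_+-\sigma_-+c(\rho_+-\rho_-)}{\rho_+-\rho_-+c(\rho_+\sigma_--\rho_-\sigma_+)}
\]
is computed on that face. If the denominator vanishes, $\Gamma_t=\{c\}$. For $k=2$, we have $c^\sharp\in\Gamma_t$ if and only if $c^\sharp>0$ and $F=A_{c^\sharp}$ satisfies $F_{++}F_{--}=F_{+-}F_{-+}$.
\item[(ii)] Suppose that $R$ depends on at most one coordinate. Then every $B_{c'}$ is log-affine, and $\Gamma_t$ consists of $1$ and those $c'$ for which $(F,z)=(B_{c'},c')$ meets the condition of Lemma~\ref{lem:phi}.
\end{enumerate}
In particular, $|\Gamma_t|\le4$ for $k=2$ and $|\Gamma_t|\le2$ for $k\ge3$.
\end{proposition}

\begin{proof}
(i) Assume that on each face $R$ depends on at most one free coordinate, and take an edge along which $R$ changes. Every adjacent parallel edge then carries the same two values. By repetition all parallel edges do, so that $R$ depends on one coordinate only. This proves that the required face exists.

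On this face, \eqref{Bc} shows that $B_{c'}$ is log-affine if and only if \eqref{face} vanishes at $(z,w)=(c',c)$. The expression in braces is affine in $c'$. If it vanished identically, $Q_+$ and $Q_-$ would be proportional and hence equal. The unordered pairs $\{R_{++},R_{--}\}$ and $\{R_{+-},R_{-+}\}$ would then agree, contrary to the choice of the face. So $c^\sharp$ is its only possible zero, and (i) follows.

(ii) Let $R$ be a function of $s_1$, with values $R_\pm$. Then $B_{c'}/B$ is a function of $s_1$, so that $R$ and $B_{c'}$ are log-affine. By \eqref{Ac}, $c'\in\Gamma_t$ if and only if $\varphi_{c'}(B_{c'})$ is log-affine. This gives the description.

It remains to count the elements in case (ii). Since $A=R\varphi_c(B)$ and all predictors are active, $B$ and $B_{c'}$ depend on each of $s_2,\ldots,s_k$. At most one $c'$ makes $B_{c'}$ free of $s_1$. Indeed, if $R_+\ne R_-$, then $(1+c'R_+)/(1+c'R_-)$ is strictly monotone in $c'$, and if $R_+=R_-$, then $B_{c'}$ always has the slope $\beta_1\neq0$. For $k\ge3$, this value and $1$ are the only candidates. For $k=2$ we must add the positive roots of the quadratic equation
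\begin{equation}\label{quad}
(1+c'R_+)(1+c'R_-)=c'B_{++}B_{--}(1+cR_+)(1+cR_-),
\end{equation}
of which there are at most two.
\end{proof}

To see that four values can occur, take $c=4$ and $R=2^{s_1}$. Let $B=1/3$ for $s_2=-1$ and $B=5/9$ for $s_2=1$, and put $A=R\varphi_4(B)$. Equation \eqref{quad} reads $(1+2c')(1+c'/2)=5c'$, so that $\Gamma_t=\{1/2,1,2,4\}$.

\subsection{Identifiability with Five or More Active Predictors}

Equation \eqref{E0} is a linear relation among six log-affine functions:
\begin{equation}\label{six}
A+B+AB=A'+B'+A'B'.
\end{equation}
When $s_j$ moves from $-1$ to $1$, the six terms are multiplied by the entries of
\[
z_j=\bigl(e^{2\alpha_j},e^{2\beta_j},e^{2\alpha_j+2\beta_j},e^{2\alpha'_j},e^{2\beta'_j},e^{2\alpha'_j+2\beta'_j}\bigr).
\]
Products of such vectors are taken entry by entry.

\begin{lemma}\label{lem:six}
Let log-affine functions on $\{-1,1\}^k$ satisfy \eqref{six}. Suppose that $A\ne A'$ at every point and that $(\alpha_j,\beta_j)\ne(0,0)$ for every $j$. If $k\ge5$, then $(A',B')=(B,A)$. If $k=4$, then $1,z_j,z_l,z_jz_l\in\mathbb R^6$ are linearly dependent for all $j\ne l$.
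\end{lemma}

The proof is in Appendix~\ref{app:six}. It rests on a bound of \citet{lovitz23} for linear relations among product tensors. The lemma applies to twins, because the numerator and the denominator in \eqref{Ac} differ by $(c'-c)B(1+A)\ne0$. It applies in the same way to \eqref{E1}, with $(1/A,cB,1/A',c'B')$ in place of $(A,B,A',B')$.

\begin{proposition}\label{prop:five}
If $k\ge5$, then $\xi_t$ has no twin.
\end{proposition}

\begin{proof}
For a twin, Lemma~\ref{lem:six} gives $A'=B$ from \eqref{E0} and $1/A'=cB$ from \eqref{E1}. Hence $cB^2=1$. It also gives $B'=A$ and $c'B'=1/A$, so that $c'A^2=1$. Thus $A$ and $B$ are constant, which contradicts $k\ge5$.
\end{proof}

\subsection{Identifiability with Four Active Predictors}\label{sec:four}

Three maps send a solution $(A,B,c;A',B',c')$ of \eqref{E0}--\eqref{E1} to another solution:
\begin{align*}
\text{relabelling:}&\quad(1/A,\ cB,\ 1/c;\ \ 1/A',\ c'B',\ 1/c'),\\
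\text{duality:}&\quad(B,\ A,\ c';\ \ B',\ A',\ c),\\
\text{reflection:}&\quad\bigl(1/(c'A),\ 1/(cB),\ c;\ \ 1/(cA'),\ 1/(c'B'),\ c'\bigr).
\end{align*}
Relabelling replaces $Y_t$ by $1-Y_t$. It changes the signs of $\alpha_0,\alpha,\gamma$ and exchanges \eqref{E0} with \eqref{E1}. Duality exchanges the last expressions in \eqref{Bc} and \eqref{Ac}. Reflection is the result of applying duality, relabelling, duality and relabelling in turn.

We call twins \emph{centred} if
\begin{equation}\label{centred}
\alpha_0+\gamma'=\beta_0=\alpha_0'+\gamma=\beta_0'=0 .
\end{equation}

\begin{lemma}\label{lem:reflect}
Twins that have $k$ active predictors and are not centred are obtained from twins with $k+1$ active predictors by fixing one predictor. In particular, twins with four active predictors are centred.
\end{lemma}

\begin{proof}
Introduce $s_0=\pm1$ and put
\begin{align*}
\log A&=-\gamma'+(\alpha_0+\gamma')s_0+\alpha\cdot s,&\log B&=-\gamma+\beta_0s_0+\beta\cdot s,\\
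\log A'&=-\gamma+(\alpha_0'+\gamma)s_0+\alpha'\cdot s,&\log B'&=-\gamma'+\beta_0's_0+\beta'\cdot s.
\end{align*}
The values at $(1,s)$ are the given ones, and the values at $(-1,-s)$ are their reflections. So \eqref{E0} and \eqref{E1} hold on the larger cube. If \eqref{centred} fails, $s_0$ is active for one of the new twins and hence for both. The last assertion follows from Proposition~\ref{prop:five}.
\end{proof}

We also need a classical property of six points on a line, proved in Appendix~\ref{app:match}. For $z\in\mathbb R^6$, let $D(z)\in\mathbb R^{15}$ list the products $\prod_{\{i<i'\}}(z(i)-z(i'))$ over the three pairs of each partition of $\{1,\ldots,6\}$ into pairs.

\begin{lemma}\label{lem:match}
If $1,z,w,zw\in\mathbb R^6$ are linearly dependent, then so are $D(z)$ and $D(w)$.
\end{lemma}

\begin{proposition}\label{prop:four}
The twins with four active predictors are exactly those of Families I and II.
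\end{proposition}

\begin{proof}
\emph{Step 1: one twin is MAR.} Let $c=1$ and $c'=e^{2\delta}\ne1$. Then $R=A$, and \eqref{Bc}--\eqref{Ac} say that
\begin{equation}\label{mar}
B=B'\varphi_{c'}(A),\qquad A'=A\varphi_{c'}(B').
\end{equation}
Hence $\varphi_{c'}(A)$ and $\varphi_{c'}(B')$ are log-affine, and each of the four predictors enters $A$ or $B'$. By Lemma~\ref{lem:phi}, after a permutation,
\[
A=\exp(-\delta+u_1s_1+u_2s_2),\qquad B'=\exp(-\delta+v_1s_3+v_2s_4)
\]
with nonzero slopes. Conversely, for any such $A$ and $B'$, equation \eqref{mar} defines twins. We have $\varphi_{c'}(e^{-\delta+w})=e^{\delta+h(w)}$. Since $h$ is odd, $h(u_1s_1+u_2s_2)=\bar u_1s_1+\bar u_2s_2$. Substitution in \eqref{mar} gives Family I. In the remaining steps, $c\ne1$ and $c'\ne1$.

\emph{Step 2: vanishing slopes.} To predictor $j$ attach the triples
\[
\eta=(\beta_j,\ -\beta_j',\ \beta_j'-\beta_j),\qquad \kappa=(\alpha_j',\ -\alpha_j,\ \alpha_j-\alpha_j'),
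\]
each of which sums to zero. The functions
\[
U_1=A/R=\varphi_c(B),\qquad U_2=A'/R=\varphi_{c'}(B'),\qquad U_3=1/R
\]
are strictly monotone functions of $B$, $B'$ and $B'/B$ respectively, the last by \eqref{Bc}. Fix an edge in direction $j$. Then $\eta_i=0$ if and only if $U_i$ is constant on it, and $\kappa_i=0$ if and only if the ratio of the other two $U$'s is constant on it.

If $\eta=0$, then $A=U_1/U_3$ and $B$ are constant on the edge, so that $j$ is inactive. Thus $\eta\ne0$. Duality replaces $\eta$ by $-(\kappa_2,\kappa_1,\kappa_3)$, so also $\kappa\ne0$. Each triple therefore has at most one zero entry. If $\eta_i=\kappa_l=0$ with $i\ne l$, two of the $U$'s are constant on the edge, which is impossible. If $\eta_1=\kappa_1=0$, then $B$ and $A'$ are constant on the edge. Given these two values, \eqref{Ac} is a quadratic equation for $A$ with leading coefficient $c'(1+B)>0$ and constant term $-A'(1+cB)<0$. It has one positive root, so $A$ is constant too, a contradiction. Exchanging the twins excludes $\eta_2=\kappa_2=0$. We have shown:
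\begin{enumerate}
\item[(Z1)] Each of $\eta,\kappa$ has at most one zero entry, and if both have one, then $\eta_3=\kappa_3=0$.
\end{enumerate}
Suppose next that the same entry $\eta_i$ vanishes for all four predictors. Then $U_i$ is constant on the cube. The ratios of the $U$'s are log-affine, so all the $U$'s are. By Lemma~\ref{lem:phi}, each of $B,B'$ depends on at most two predictors. But by (Z1), the other two entries of $\eta$ are nonzero for all four predictors, so $B$ or $B'$ depends on all four. This contradiction and its dual give:
\begin{enumerate}
\item[(Z2)] No entry of $\eta$ or $\kappa$ vanishes for all four predictors.
\end{enumerate}

\emph{Step 3: the four predictors have the same slopes up to sign.} For each predictor define $E,K\in\mathbb R$ and $G,H\in\mathbb R^3$ by
\begin{gather*}
E=\prod_i\sinh\eta_i,\qquad K=\prod_i\sinh\kappa_i,\\
G_i=\sinh^2\eta_i\,\sinh\kappa_i\cosh\kappa_i,\qquad H_i=\sinh^2\kappa_i\,\sinh\eta_i\cosh\eta_i .
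\end{gather*}
By (Z1), $G\ne0$. Since $e^{2x}-e^{2y}=2e^{x+y}\sinh(x-y)$, each entry of $D(z_j)$ is a common positive factor times a product of three hyperbolic sines. Up to signs that do not depend on $j$, five of these products are
\[
\begin{array}{ll}
\{A,AB\},\ \{A',A'B'\},\ \{B,B'\}: & E,\\
\{B,AB\},\ \{B',A'B'\},\ \{A,A'\}: & K,\\
\{A,AB\},\ \{B',A'B'\},\ \{B,A'\}: & G_1-H_1,\\
\{A',A'B'\},\ \{B,AB\},\ \{A,B'\}: & G_2-H_2,\\
\{B,B'\},\ \{A,A'\},\ \{AB,A'B'\}: & G_3-H_3.
\end{array}
\]
Here we used $\sinh\eta_i\sinh\kappa_i\sinh(\eta_i-\kappa_i)=G_i-H_i$. By Lemmas~\ref{lem:six} and \ref{lem:match}, the vectors $(E,K,G-H)$ of any two predictors are linearly dependent. Relabelling changes $\kappa$ to $-\kappa$ and leaves $\eta$ fixed, so the same holds for the vectors $(E,K,G+H)$.

By (Z1) and (Z2), some predictor has $(E,K)\ne(0,0)$. Take it as the reference, and mark the quantities of any other predictor by a tilde. The two proportionality factors are both determined by $(E,K)$, so they agree. Hence
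\begin{equation}\label{propor}
(\tilde E,\tilde K,\tilde G,\tilde H)=r\,(E,K,G,H),
\end{equation}
and $r\ne0$ because $\tilde G\ne0$. If $\eta_i=0$ for the reference, then $K\ne0$ and $G_i=0$. By \eqref{propor}, $\tilde K\ne0$ and $\tilde G_i=0$, so $\tilde\eta_i=0$ for every other predictor, contrary to (Z2). The same argument excludes $\kappa_i=0$. Thus $EK\ne0$, and by \eqref{propor} all entries of $\eta$ and $\kappa$ are nonzero for all predictors.

The ratio $G_i/H_i=\tanh\eta_i/\tanh\kappa_i$ is the same for the two predictors. Therefore $|\tilde\eta_i|-|\eta_i|$ and $|\tilde\kappa_i|-|\kappa_i|$ have the same sign. Since $|G_i|$ increases strictly in $|\eta_i|$ and in $|\kappa_i|$, this is the sign of $|r|-1$, for every $i$. On the other hand,
\[
\prod_i\cosh\kappa_i=\frac{G_1G_2G_3}{E^2K}
\]
is the same for the two predictors, by \eqref{propor}. Hence $|r|=1$, and $(\tilde\eta_i,\tilde\kappa_i)=\pm(\eta_i,\kappa_i)$ for each $i$. The three signs agree, because $\eta$ and $\tilde\eta$ both sum to zero and have no zero entry. After changing the signs of some predictors, we may thus assume that
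\[
(\alpha_j,\beta_j,\alpha_j',\beta_j')=(a,b,a',b')\quad\text{for all }j,\qquad a,\ b,\ b',\ a-a'\ne0 .
\]

\emph{Step 4: the two regressions are exchanged.} Put $m=(s_1+\cdots+s_4)/2$. By Lemma~\ref{lem:reflect},
\[
A=e^{-\gamma'+2am},\quad B=e^{-\gamma+2bm},\quad A'=e^{-\gamma+2a'm},\quad B'=e^{-\gamma'+2b'm}.
\]
Let
\begin{align*}
\mu_1&=a+b',&\mu_2&=b+a',&\mu_3&=\mu_1+\mu_2,\\
\omega_1&=a-b',&\omega_2&=b-a',&\omega_3&=\omega_1+\omega_2,
\end{align*}
and $(w_1,w_2,w_3)=(e^{-\gamma'},e^{-\gamma},e^{-\gamma-\gamma'})$. Writing \eqref{six} as $(A-B')+(B-A')+(AB-A'B')=0$ gives
\[
\sum_{i=1}^3w_i\sinh(m\omega_i)\,e^{\pm m\mu_i}=0,\qquad m=1,2 .
\]
We claim that $\omega=0$ or $\mu=0$. Suppose not. Then the $\mu_i$ are not all equal, so the vectors $(e^{m\mu_i})_i$ and $(e^{-m\mu_i})_i$ are independent. Taking their vector product, we obtain
\[
w_i\sinh(m\omega_i)=r_m\sinh(m\nu_i),\qquad \nu=(-\mu_1,\ \mu_2,\ \mu_1-\mu_2),\quad r_m\ne0 .
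\]
So $\omega_i=0$ if and only if $\nu_i=0$. But $\omega_1-\nu_1=2a$, $\omega_2+\nu_2=2b$ and $\omega_3+\nu_3=2(a-a')$ are nonzero. Hence no $\omega_i$ or $\nu_i$ vanishes. Dividing the equation for $m=2$ by that for $m=1$ gives $\cosh\omega_i=r\cosh\nu_i$, with $r>0$ independent of $i$.

In each of the triples $(|\omega_i|)$ and $(|\nu_i|)$, the largest entry is the sum of the other two, and it occupies the same position in both. Write them as $(x,y,x+y)$ and $(\tilde x,\tilde y,\tilde x+\tilde y)$. The quantity
\[
\cosh(x+y)/\cosh x=\cosh y+\tanh x\sinh y
\]
is the same for both triples and increases strictly in $x$ and $y$. Both $x-\tilde x$ and $y-\tilde y$ have the sign of $r-1$, so $r=1$. Then $|a-b'|=|a+b'|$, which contradicts $ab'\ne0$. This proves the claim.

Relabelling changes the signs of $a$ and $a'$, and so turns the case $\mu=0$ into the case $\omega=0$. It accounts for the sign $\epsilon$ in Family II. We may therefore assume $\omega=0$, that is, $A'=B$ and $B'=A$. Note that $a\ne a'=b$.

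\emph{Step 5: the intercepts.} Now \eqref{E0} holds automatically. Since $c'=e^{-2\alpha_0}$, equation \eqref{E1} on the whole cube is equivalent to
\begin{equation}\label{last}
e^{\alpha_0}\sinh(2bm)-e^{-\gamma}\sinh(2am)=\sinh\{2(a-b)m\},\qquad m=1,2 .
\end{equation}
If $a=-b$, the two sides have opposite signs. So $|a|\ne|b|$, and \eqref{last} is a nonsingular linear system for $e^{\alpha_0}$ and $e^{-\gamma}$. Its solution is
\[
e^{\alpha_0}=\frac{\sinh(2a-2b)\{\cosh(2a-2b)-\cosh2a\}}{\sinh2b\,(\cosh2b-\cosh2a)}=L(a,b),\qquad e^{-\gamma}=L(b,a).
\]
Both values are positive if and only if $2a-b$ and $2b-a$ have the same sign, that is, $1/2<a/b<2$. This is Family II. Conversely, the members of that family with $\epsilon=1$ satisfy \eqref{E0} and \eqref{last}, and those with $\epsilon=-1$ are their relabellings. The two members of a pair differ because $a\ne b$, so $c\ne c'$ by Lemma~\ref{lem:basic}.
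\end{proof}

\subsection{Identifiability with Three Active Predictors}

\begin{proposition}\label{prop:three}
For $k=3$, the value $\xi_t$ has a twin if and only if one of the two conditions in Theorem~\ref{thm}(c) holds.
\end{proposition}

\begin{proof}
Fixing one predictor in Family I or II gives twins with three active predictors. By Lemma~\ref{lem:reflect} and Proposition~\ref{prop:four}, all twins that are not centred arise in this way.

A centred twin requires $\beta_0=0$ and $\gamma'=-\alpha_0\ne\gamma$. Assume these relations. Then $A(-s)=1/\{c'A(s)\}$ and $B(-s)=1/\{cB(s)\}$. By the reflection symmetry and the uniqueness in Lemma~\ref{lem:basic}, the functions $\log A_{c'}+\gamma$ and $\log B_{c'}+\gamma'$ are odd in $s$. An odd function on $\{-1,1\}^3$ is a linear combination of $s_1,s_2,s_3$ and $s_1s_2s_3$. It is therefore affine if and only if its sum over the four points with $s_1s_2s_3=1$ is zero. For our two functions this is \eqref{three}.
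\end{proof}

Propositions~\ref{prop:two}--\ref{prop:three} complete the proof of Theorem~\ref{thm}.

\subsection{Examples of Identifiable Models}

Consider first a submodel in which a prescribed set of the $\beta_j$ is fixed at zero. If $\alpha_j\ne0$ for one such $j$, then $R$ depends on $s_j$. By \eqref{Bc}, so does $B_{c'}$ for every $c'\ne c$, and no twin lies in the submodel. This is the usual argument with an instrument. Together with Theorem~\ref{thm}(e), it recovers the AR(1) and AR(2) results of \citet{mk14}.

Next consider the equality constraint raised in their discussion, which in our notation is $\gamma_2=\cdots=\gamma_T$. Call a wave \emph{rich} if $k_t\ge5$, or if $k_t=4$ and $\beta_{t0}\ne0$.

\begin{proposition}\label{prop:common}
In the unrestricted model, the parameter $\xi_t$ of a rich wave is identified and its Fisher information is nonsingular. Under the constraint $\gamma_2=\cdots=\gamma_T$, the model is identifiable at $\xi$ if and only if $\bigcap_{t\ge2}\Gamma_t=\{c\}$. This fails if $k_t\le1$ for all $t$. If at least one wave is rich, it holds, and the Fisher information of the whole constrained model is nonsingular.
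\end{proposition}

The statements on identification follow from Theorem~\ref{thm}, because $\beta_0=0$ throughout Families I and II. Those on the information are proved in Appendix~\ref{app:info}. Thus a common $\gamma$ never repairs the AR(1) model without covariates, however long the study is. In contrast, one rich wave identifies every wave, including the second, where the history is too short to do so.

Finally, the sufficient condition extends beyond binary predictors. A covariate with $n$ equally spaced levels is an affine function of a sum of $n-1$ binary variables. If it enters both regressions linearly, and all combinations of levels occur, twins for this design give twins on the cube. Hence a wave is identified whenever $\sum_j(n_j-1)\ge5$, where $n_j$ is the number of levels of the $j$th active predictor. For a single such predictor six levels suffice, and Family II shows that five do not.

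\section{Real Data Illustration}

The sufficient conditions can be checked from the observed distribution. Let $g=1-f_0-f_1$ be the dropout probability given $s$. From \eqref{f},
\[
g=Bf_0+cBf_1 .
\]
Thus $B$ and $A=R\varphi_c(B)$ are functions of $(f_0,f_1,c)$, and a predictor is active if and only if $(f_0,f_1)$ depends on it. The same identity gives, for every $s$,
\begin{equation}\label{check}
e^{2\beta_0}=B(s)\cdot cB(-s)<\frac{g(s)}{f_0(s)}\cdot\frac{g(-s)}{f_1(-s)} .
\end{equation}
If the right side is at most one for a single $s$, then $\beta_0<0$. This excludes Families I and II.

In the DMPA trial, take $p=3$ and let the dose be the covariate, so that the last wave has four predictors. We use the counts in Table 1 of \citet{mk14}. Among women on 100mg with history $000$, 20 dropped out and 142 reported $Y_4=0$. Among women on 150mg with history $111$, 6 dropped out and 28 reported $Y_4=1$. The sample version of the right side of \eqref{check} is $(20/142)(6/28)\approx0.03$, far below one.

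Provided that the population value is also below one and all four predictors are active, the last wave is rich. Its parameters are then identified even though dropout may depend on the dose and on every response up to that wave. With a common $\gamma$, so are the parameters of all waves. We have not refitted the model or tested whether each predictor is active.

\section{Conclusions and Discussion}

We have found every set of observationally equivalent parameters in the main-effects logistic transition model with non-ignorable dropout. For a wave with at most one, two, three, four, and at least five active predictors, the largest such set has infinitely many, four, two, two, and one element, respectively. No predictor has to be excluded from the dropout equation. Because the sets are known explicitly, constraints across waves are handled by intersecting them with the parameter space.

Identification here comes from the logistic link and the absence of interactions. It gives no protection when these assumptions are wrong, and the information may be small when some active coefficients are close to zero. A sensitivity analysis therefore remains advisable. We have not treated other links or interaction terms, nor the marginal and hybrid models that \citet{mk14} also mention as an open problem.

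\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

The probabilities $P(M_t=0,y_1,\ldots,y_t\mid x)$ are sums of observed cell probabilities. Conversely, the probability of dropping out just after $y_1,\ldots,y_t$ is
\[
P(M_t=0,y_1,\ldots,y_t\mid x)-\sum_{y_{t+1}}P(M_{t+1}=0,y_1,\ldots,y_{t+1}\mid x).
\]
By \eqref{m1} and \eqref{m2}, $P(M_t=0,y_1,\ldots,y_t\mid x)$ is $P(y_1\mid x)$ times the product of the factors \eqref{f} for waves $2,\ldots,t$. All factors are positive. So the observed distribution determines, and is determined by, $\xi_1$ and the functions $f_0,f_1$ of all waves. This proves the first assertion.

If $(A',B',c')$ yields $f_0$ and $f_1$, then $f_0(1+B')=1/(1+A')$ and $f_1(1+c'B')=A'/(1+A')$. Taking the sum and the ratio gives
\begin{equation}\label{inverse}
B'=\frac{1-f_0-f_1}{f_0+c'f_1},\qquad A'=\frac{f_1}{f_0}\,\varphi_{c'}(B').
\end{equation}
Conversely, these numbers are positive and yield $f_0$ and $f_1$. Comparison with the case $c'=c$ gives the first expressions in \eqref{Bc} and \eqref{Ac}. Substituting $R=A(1+B)/(1+cB)$ gives the second expression in \eqref{Bc}. If $W$ denotes its denominator, then
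\begin{align*}
W(1+B')&=(1+B)(1+c'A+cB+cAB),\\
W(1+c'B')&=(1+cB)(1+c'A+c'B+c'AB),
\end{align*}
and the second expression in \eqref{Ac} follows. \qed

\section{Proof of Lemma~\ref{lem:six}}\label{app:six}

The following stabilizer argument is familiar from linear versions of Kneser's theorem \citep{mirandola15}.

\begin{lemma}\label{lem:alg}
Let $z_1,\ldots,z_k$ belong to a commutative real algebra of dimension $n$ with a unit. For $J\subset\{1,\ldots,k\}$, let $V_J$ be the span of the products $\prod_{j\in I}z_j$ with $I\subset J$. Suppose that a nonzero linear functional vanishes on $V=V_{\{1,\ldots,k\}}$. Then either $z_jV\subset V$ for some $j$, or
\[
\dim V_J\le n-1-(k-|J|)\quad\text{for every }J .
\]
In the second case $k\le n-2$.
\end{lemma}

\begin{proof}
Suppose that $V_{J\cup\{j\}}=V_J$ for some $j\notin J$. Then $z_jV_J\subset V_J$. The space $V$ is spanned by products of elements of $V_J$ with monomials in the variables outside $J\cup\{j\}$, so $z_jV\subset V$. Otherwise each added index raises the dimension, and the inequality follows from $\dim V\le n-1$. For $J=\emptyset$ it gives $k\le n-2$.
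\end{proof}

Consider an identity $\sum_{i=1}^n\pm F_i=0$ among log-affine functions in which no proper subsum vanishes identically. We claim that the $n$ slopes are all equal in every coordinate, with at most $n-2$ exceptions. This is a special case of the splitting theorem of \citet{lovitz23}, and we include a proof. Discard the coordinates with equal slopes, since they contribute a common factor. Apply Lemma~\ref{lem:alg} in $\mathbb R^n$, with $z_j$ the vector of multipliers in coordinate $j$ and with the functional $u\mapsto\sum_i\pm F_i(-1,\ldots,-1)u_i$. If $z_jV\subset V$, every polynomial in $z_j$ maps $V$ into itself. The indicator of a level set of $z_j$ is such a polynomial, so the corresponding proper subsum would vanish. Hence the second alternative of Lemma~\ref{lem:alg} holds, which proves the claim.

If \eqref{six} has no vanishing proper subsum, this argument with $n=6$ gives $k\le4$. For $k=4$ it also gives $\dim V_{\{j,l\}}\le3$, as required. No coordinate is discarded here, because $\alpha_j=\beta_j=\alpha_j+\beta_j$ forces $\alpha_j=\beta_j=0$.

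Otherwise, split the six terms into minimal vanishing blocks. Each block has terms from both sides of \eqref{six}, so the block sizes are $(2,2,2)$, $(2,4)$ or $(3,3)$. By the claim, the slopes are constant within every block in all but at most two coordinates. Choose a coordinate in which they are, and denote the slopes of $A,B,A',B'$ in it by $a,b,a',b'$. These are not all zero.

For sizes $(3,3)$, the slopes on the left are $x,x,y$ and those on the right are $x,y,y$, in some order. On each side one slope is the sum of the other two. Hence $y\in\{0,2x\}$ and $x\in\{0,2y\}$, which forces $x=y=0$. This case is impossible.

Suppose that the sizes are $(2,4)$ and that the small block pairs a product with a single factor. By symmetry we may take $A=A'B'$ and $B+AB=A'+B'$. Then $b=a+b=a'=b'$ and $a=a'+b'$, so that again all slopes vanish.

In every remaining case, some block either is $AB=A'B'$ or equates one of $A,B$ with one of $A',B'$. In the second situation, cancelling a factor in \eqref{E0} shows that the other two functions are equal as well. So $AB=A'B'$ in all cases, and then $A+B=A'+B'$. Since $A\ne A'$ at every point, $(A',B')=(B,A)$. The vectors $1,z_j,z_l,z_jz_l$ then lie in a space of dimension three, and both assertions hold. \qed

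\section{Proof of Lemma~\ref{lem:match}}\label{app:match}

There is a nonzero polynomial $e_0+e_1x+e_2y+e_3xy$ that vanishes at the six points $(z(i),w(i))$. Put $\Delta=e_0e_3-e_1e_2$.

If $\Delta\ne0$, then $e_2+e_3z(i)\ne0$ for all $i$, and
\[
w(i)-w(i')=\frac{\Delta\,\{z(i)-z(i')\}}{\{e_2+e_3z(i)\}\{e_2+e_3z(i')\}} .
\]
A partition into pairs uses each index once. Hence $D(w)=\Delta^3\prod_i\{e_2+e_3z(i)\}^{-1}D(z)$.

If $\Delta=0$, the polynomial is a product of an affine function of $x$ and an affine function of $y$. So there are numbers $x_0,y_0$ such that each $i$ has $z(i)=x_0$ or $w(i)=y_0$. If four entries of $z$ coincide, every partition pairs two of them, and $D(z)=0$. The same applies to $w$. Otherwise $z=x_0$ on a set $I$ of three indices and $w=y_0$ on its complement. A partition with a pair inside $I$ also has a pair inside the complement, and both of its products vanish. For every other partition, the two products are $\prod_{i\notin I}\{x_0-z(i)\}$ and $\prod_{i\in I}\{w(i)-y_0\}$, multiplied by the same sign. So $D(z)$ and $D(w)$ are multiples of one vector. \qed

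\section{Proof of Proposition~\ref{prop:common}}\label{app:info}

A direction in the parameter space is null for the Fisher information if and only if all observed cell probabilities have zero derivative along it. By Appendix~\ref{app:basic}, this means that $\xi_1$ and all the functions $f_0,f_1$ have zero derivative. At a given wave, let $\dot a,\dot b,\dot c$ be the derivatives of $\log A,\log B,\log c$ along such a direction. The first two are affine in $s$. By \eqref{inverse}, $(A,B)$ is a smooth function of $(f_0,f_1,c)$. Differentiating \eqref{Bc} and \eqref{Ac} at $c'=c$ therefore gives
\[
(\dot a,\dot b)=\dot c\,(\psi,\chi),\qquad \psi=\frac{cB(1+A)}N,\qquad \chi=-\frac{cA(1+B)}N,
\]
where $N=1+c(A+B+AB)$. If $\dot c=0$, the direction vanishes at that wave. It is thus enough to show that $\psi$ and $\chi$ cannot both be affine at a rich wave. For then $\dot c=0$ at that wave, and under the constraint $\dot c=0$ at every wave.

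Suppose that both are affine, and let $k\ge5$. We have the identity
\begin{equation}\label{tangent}
A\psi+B\chi+AB(\psi+\chi)=0 .
\end{equation}
Work in the algebra $(\mathbb R[\varepsilon]/(\varepsilon^2))^3$, which has dimension six, and put
\[
Z(s)=\bigl(A(1+\varepsilon\psi),\ B(1+\varepsilon\chi),\ AB\{1+\varepsilon(\psi+\chi)\}\bigr).
\]
Moving $s_j$ from $-1$ to $1$ multiplies $Z$ by a fixed element $z_j$, whose constant terms are $e^{2\alpha_j}$, $e^{2\beta_j}$ and $e^{2\alpha_j+2\beta_j}$. Let $\lambda(u)$ be the sum of the three coefficients of $\varepsilon$ in $Z(-1,\ldots,-1)\,u$. This functional is nonzero, and it vanishes on $V$ by \eqref{tangent}. Lemma~\ref{lem:alg} gives $z_jV\subset V$ for some $j$.

One of the three constant terms of $z_j$ differs from both others. By Hermite interpolation, the element equal to one in that component and zero in the others is a polynomial in $z_j$. Hence one of the three terms of \eqref{tangent} vanishes identically. Since $\psi>0>\chi$, it is the last one. As $\psi+\chi=c(B-A)/N$, we get $A=B$. Relabelling preserves the existence of a null direction, so also $1/A=cB$. Then $A$ and $B$ are constant, a contradiction.

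Now let $k=4$ and $\beta_0\ne0$. Extend $A$ and $B$ to five predictors by the formulas in the proof of Lemma~\ref{lem:reflect}, with $\gamma'=\gamma$. The new predictor is active. The substitution $(A,B)\mapsto(1/(cA),1/(cB))$ changes $\psi$ to $1-\psi$ and $\chi$ to $-1-\chi$. So $\psi-\frac12$ and $\chi+\frac12$ are odd on the larger cube. They are affine on $s_0=1$, and hence linear on the whole cube. This contradicts the case $k=5$. \qed

\end{document}
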